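# Certified Defenses for Data Poisoning Without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Steinhardt, Koh, and Liang (2017) bounded the damage that data poisoning can do to a learner that removes outliers and then minimizes a convex loss. They left open the non-convex case, where the attacker can also try to steer training into a bad local minimum. We give two certificates for this case. Both use a fixed pointwise filter, leave training unmodified, and are independent of the input dimension. The first applies to gradient descent on any smooth non-negative loss. It implies that for every network with a smooth bounded loss, and every dataset with bounded second moments, an ellipsoidal filter keeps the poisoned run close to the clean run over any fixed horizon. The second covers all local minima of bounded norm. If the first layer of a network is normalized and the irrelevant features are Gaussian, then under the oracle sphere and slab defense every such minimum of the poisoned loss lies near a second-order stationary point of the clean loss. Without normalization this fails at poisoning rate $O(1/\sqrt d)$. The first certificate fails at the same rate if the attacker may change its points during training.

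## 1 Introduction

A system that collects training data from the public lets strangers write part of its objective function. When that objective is convex, all they can do is move its minimum. When it is not, they can also build barriers and traps, so that training never reaches a good model even though one still exists.

Steinhardt et al. (2017) studied defenders that discard points outside a feasible set $\mathcal F$ and minimize the loss on the rest. They showed that adding an $\epsilon$ fraction of poisoned points cannot raise the clean loss $L$ of the global minimizer above

$$U(\theta)=L(\theta)+\epsilon\max_{(x,y)\in\mathcal F}\ell(\theta;x,y),\tag{1}$$

for any reference model $\theta$. This bound involves no gradient norms and no dimension. However, it says nothing about other local minima, and they asked how attacks on the optimizer could be ruled out without convexity.

There is reason to expect a negative answer. An ordinary input in $d$ dimensions has norm about $\sqrt d$, and so does its gradient. Poisoned points that look ordinary can therefore exert a force of order $\epsilon\sqrt d$, which overwhelms the clean gradient once $\epsilon\gg 1/\sqrt d$.

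We show that a fixed filter can nevertheless tolerate a poisoning rate independent of $d$. We make no attempt to bound the attacker's force. Instead, we bound the energy behind it and its component in a few important directions. This gives certificates in two settings.

In the first setting, the defender runs gradient descent. The poisoned data is chosen once, so its force is the gradient of a fixed non-negative function. To push the model off course, the attacker must spend energy that it either had at initialization or received from the progress of training. We call this budget the *work* of a point, and we prove a version of (1) with work in place of loss (Theorem 1). For networks, one ellipsoid controls the work on any dataset with bounded second moments (Corollary 1).

In the second setting, the defender may use any optimizer and any initialization, so we must control all local minima. We consider networks whose first layer is normalized, on tasks with a low-dimensional signal and Gaussian irrelevant features. The sphere and slab defense then prevents the attacker from creating a local minimum anywhere that the clean loss has a clear direction of descent (Theorem 2). In particular, if the clean loss has no bad second-order stationary points, the poisoned loss has no bad local minima of bounded norm.

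We also give three attacks on a single neuron (Proposition 1). They show that (1) fails without convexity, that the first certificate needs the poison to be fixed in advance, and that the second fails without normalization.

## 2 Problem Setting

A model $\theta$ incurs a loss $\ell(\theta;x,y)\ge0$ on an input $x\in\mathbb R^d$ with label $y$. The loss is continuously differentiable in $\theta$ but need not be convex. We use the game of Steinhardt et al. (2017), with global minimization replaced by local search:

- The defender fixes a feasible set $\mathcal F$ and receives $n$ clean points.
- The attacker adds $\epsilon n$ points, where $0<\epsilon\le1$. It knows the clean data, $\mathcal F$, the algorithm, and the initialization.
- The defender discards the points outside $\mathcal F$ and runs a local optimizer on the rest.

Let $L$ be the clean loss. Let $P$ be the total loss of the surviving poisoned points divided by $\epsilon n$. The training objective is $L+\epsilon P$.

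**Remarks.** Writing the objective this way uses two approximations of Steinhardt et al.: it identifies training loss with test loss, and it ignores the clean points that the filter removes. Each of our theorems has an error term that can absorb both effects.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix or multilinear form. We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. Parameters $\theta$ are always measured as vectors.

### 2.1 Networks and Defenses

By a *network* we mean a model $\theta=(W,\phi)$, with $W\in\mathbb R^{k\times d}$, whose loss has the form

$$\ell(\theta;x,y)=g(Wx,\phi;y).\tag{2}$$

Here $W$ is the first layer and $\phi$ holds all other parameters. The function $g$ includes the remaining layers, of any depth, and the output loss. We use two regularity conditions, each required for all $(z,\phi)$ and $y$.

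- The network is *$K$-bounded* if $g$ is $C^2$ and $g$, $\|\nabla g\|$, and $\|\nabla^2g\|$ are at most $K$.
- The network is *$K$-normalized* if $g$ is $C^4$, its derivatives of orders one to four have norm at most $K$, and for $j=1,2$ and every direction $u=(z',\phi')$,

$$\big|\nabla^jg(z,\phi;y)[u^{\otimes j}]\big|\le K\Big(\frac{\|z'\|}{1+\|z\|}+\|\phi'\|\Big)^j.\tag{3}$$

Condition (3) comes from a normalization layer. Let $\nu(z)=z/\sqrt{1+\|z\|^2}$, which is RMS normalization (Zhang and Sennrich, 2019) up to rescaling. Its $j$th derivative has norm $O((1+\|z\|)^{-j})$. By the chain rule, $g=h(\nu(z),\phi;y)$ is $O(K)$-normalized whenever the first four derivatives of $h$ are bounded by $K$ for first argument in the unit ball. For finitely many labels and bounded $\phi$, every smooth $h$ has this property for some $K$.

**Example defenses.** A *sphere* defense bounds the norm of a centered input. A *slab* defense bounds its projection on a few informative directions, such as the line through the class centroids. Both are special cases of an *ellipsoid* $\{x:x^\top Ax\le1\}$ with $A\succeq0$. All our defenses are oracles in the sense of Steinhardt et al.: they may depend on the clean data but not on the attack.

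## 3 Attack, Defense, and Work

### 3.1 Three Attacks on One Neuron

Let $y$ be a uniform sign and $x=(y,\xi)$, where $\xi\sim N(0,I_{d-1})$ is independent of $y$. Consider the neuron $\ell(w;x,y)=1-y\sin\langle w,x\rangle$. Writing $w=(w_1,w_\perp)$, we have

$$L(w)=1-\sin(w_1)\,e^{-\|w_\perp\|^2/2}.$$

Every stationary point is either a global minimum with loss $0$ or a strict local maximum. The bound (1) is at most $2\epsilon$ with no defense at all, and it is $0$ under the slab $\{x_1=y\}$. Even so, the model is easy to attack (proof in Appendix D).

**Proposition 1.** *There is a constant $C$ such that the following hold for all large $d$, with $\epsilon=C/\sqrt d$. Each attack uses only points with $y=\operatorname{sign}(x_1)$ that lie within $\sqrt d$ of their class centroid. Gradient descent starts at $0$ with step size $\eta\le1/(2d+2)$.*

*(a) Without the slab, one repeated point keeps $L\ge1-\pi/\sqrt d$ at every iterate.*

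*(b) With the slab, an attacker that may replace its point at every step can force $L\ge1-e^{-(i\eta)^2/2}$ at every iterate $i$.*

*(c) With the slab, one repeated point creates a local minimum of $L+\epsilon P$ with $\|w\|\le4$ and $L\ge0.98$.*

By (a), a bound on the loss of feasible points is not enough. By (b), no analysis that treats the steps as separate attacks can tolerate a rate of order larger than $1/\sqrt d$. By (c), a certificate must either follow the path of training or restrict the architecture. We take these two routes in turn.

### 3.2 Fixed Defenses: A Certificate for Gradient Descent

Fix a step size $\eta$ and a reference path $\theta_0,\dots,\theta_m$, such as a run on clean data. Let $T=m\eta$ and $v_i=(\theta_{i+1}-\theta_i)/\eta$. Define the *work* of a point and the *defect* of the path by

$$\omega(x,y)=\ell(\theta_0;x,y)+\eta\sum_{i<m}\sup_\theta\,\langle\nabla\ell(\theta;x,y),v_i\rangle_+,\qquad R=\eta\sum_{i<m}\|v_i+\nabla L(\theta_i)\|^2.$$

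The work is the initial loss plus the most that moves parallel to the reference path can add to it. The defect is zero when the path is gradient descent on $L$. The following is proved in Appendix A.

**Theorem 1.** *Suppose that $\nabla L$ is $H$-Lipschitz, $\epsilon\nabla P$ is $\beta$-Lipschitz, and $\eta\le1/(H+\beta)$. Let $\hat\theta_0=\theta_0,\hat\theta_1,\dots$ be gradient descent on $L+\epsilon P$, and let*

$$E=e^{8HT}\Big(\epsilon\sup_{(x,y)\in\mathcal F}\omega(x,y)+R\Big).$$

*Then $\|\hat\theta_i-\theta_i\|^2\le2E/H$ for all $i\le m$. Moreover, for all $j\ge m$,*

$$L(\hat\theta_j)\le L(\theta_m)+\|\nabla L(\theta_m)\|\sqrt{2E/H}+E.\tag{4}$$

The smoothness $\beta$ of the poison affects only the step size, and the norm of its gradient does not appear. Like (1), the certificate involves a maximum over a single feasible point. It also holds however long training continues after step $m$.

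## 4 Networks I: Arbitrary Data

For a network, the work of a point is governed by how far clean training moves its first-layer activations. This is controlled by a quadratic form whose trace is bounded by the total decrease in the clean loss. Few clean points can make such a form large, which gives the following result (proof in Appendix B).

**Corollary 1.** *Consider a $K$-bounded network and any clean data, empirical or population, with $\mathbb E[xx^\top]\preceq I$. Let $\theta_i=(W_i,\phi_i)$ be gradient descent on the clean loss, from any initialization, with $\eta\le1/(K(d+1))$. Put $\delta=\epsilon^{2/3}$ and*

$$A=\frac1\eta\sum_{i<m}(W_{i+1}-W_i)^\top(W_{i+1}-W_i),\qquad \mathcal F=\Big\{(x,y):x^\top Ax\le\frac{2K}\delta,\ \|x\|^2\le\frac d\delta\Big\}.$$

*Then $\mathcal F$ removes at most a $2\delta$ fraction of the clean data. For every attack, gradient descent from $\theta_0$ on the filtered data satisfies*

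$$\|\hat\theta_i-\theta_i\|\le3e^{5KT}\epsilon^{1/3}\quad(i\le m),\qquad L(\hat\theta_j)\le L(\theta_m)+8Ke^{5KT}\epsilon^{1/3}\quad(j\ge m).$$

The removal of clean points is fully accounted for here. If the test distribution also satisfies $\mathbb E[xx^\top]\preceq I$, then the test loss is $K$-Lipschitz in $\theta$. The first bound then compares the test losses of the two runs directly.

The filter ignores labels, and the features may move far from their initialization. For the neuron of Section 3.1, the ellipsoid is a slab along the line between the centroids, and it accepts the points used in Proposition 1(b). So against one and the same defense, an attacker that adapts during training wins at rate $O(1/\sqrt d)$, while an attacker that commits to a dataset needs a constant rate.

## 5 Networks II: All Local Minima

We now remove the dependence on the optimizer and the horizon. Condition (3) says that no input has much leverage against a relative change in its own activations. For example, let $\hat\theta$ be a stationary point of $L+\epsilon P$ for a $K$-normalized network. Applying (3) with $z=\hat Wx$ and $z'=\hat Wx-Wx$ gives, for every $\theta$ and on any data,

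$$\langle\nabla L(\hat\theta),\hat\theta-\theta\rangle\le\epsilon K\Big(1+\sup_{\mathcal F}\|Wx\|+\|\hat\phi-\phi\|\Big).$$

This already gives a bound like (1) when the clean loss is star-convex around $\theta$. To handle general landscapes, including those with saddle points, we make an assumption about the irrelevant features.

**The data and the defense.** Let $x=(s,\xi)$. The pair $(s,y)$ has an arbitrary distribution with $\mathbb E\|s\|^2\le B^2$, where $B\ge1$. The irrelevant features $\xi\sim N(0,\Sigma)$ are independent of $(s,y)$, with $\Sigma\succ0$ and $\operatorname{tr}\Sigma\ge2k\|\Sigma\|$. In suitable coordinates, this includes high-dimensional mixtures of unit-covariance Gaussians and Gaussian multi-index models. The defense is a slab together with a sphere:

$$\mathcal F=\{(x,y):\|s\|\le B,\ \ \|\xi\|^2\le B^2\operatorname{tr}\Sigma\}.\tag{5}$$

For two such Gaussian classes, $s$ is the coordinate along the line between the centroids. The set (5) then contains the oracle feasible set of Steinhardt et al., for suitable $B$.

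Write $Wx=Ms+V\Sigma^{-1/2}\xi$ and use $\theta=(M,V,\phi)$ as coordinates. This linear change does not affect which points are local minima. Call $\theta$ *$\tau$-stationary* for a function $J$ if $\|\nabla J(\theta)\|\le\tau$ and $\nabla^2J(\theta)\succeq-\tau I$. Every local minimum is $0$-stationary. In this section $L$ is the population loss, and proofs are in Appendix C.

**Theorem 2.** *Consider a $K$-normalized network, any attack in the set (5), and $\rho\ge1$. If $\|\hat\theta\|\le\rho$ and $\hat\theta$ is $\tau$-stationary for $L+\epsilon P$, then $\hat\theta$ is*

$$\big(2\tau+20KB^2\rho^2\epsilon^{1/3}\big)\text{-stationary for }L.$$

**Corollary 2.** *Fix $g$, the law of $(s,y)$, $B$, and $\rho$. For every $\alpha>0$ there is an $\epsilon_0>0$, independent of $d$ and $\Sigma$, with the following property. Under every attack with $\epsilon\le\epsilon_0$, every local minimum of $L+\epsilon P$ of norm at most $\rho$ is within distance $\alpha$ of a $0$-stationary point of $L$ of norm at most $\rho$.*

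The loss $L$ is $KB$-Lipschitz. So if every $0$-stationary point of $L$ in the ball has loss at most $u$, then every poisoned local minimum in the ball has clean loss at most $u+KB\alpha$.

Each part of the defense protects one kind of direction. The slab protects changes to the signal weights. Normalization protects recombinations of the irrelevant features that the network already uses. The sphere protects, on average, the introduction of a new irrelevant feature. The proof shows that these directions suffice to detect any descent in the clean loss.

**Remarks.** Suppose the filtered empirical clean loss has gradient and Hessian within $\tau$ of those of $L$. Then local minima of the actual training objective are $\tau$-stationary for $L+\epsilon P$, so Theorem 2 applies to them. When $\Sigma=I$, weight decay enforces the norm bound automatically (Appendix C.3).

**Example.** Let $s\sim N(0,1)$ and $y=\operatorname{sign}(|s|-c)$, where $c$ is the median of $|s|$. Take $k=1$ and $\ell=1-y\,\nu(Wx)^2$. The class centroids coincide, and the origin is a saddle point of $L$. Every $0$-stationary point has $V=0$ and $M\ne0$ (Appendix C.4). Thus, below a poisoning rate independent of $d$, every local minimum in the ball nearly recovers the signal direction.

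## 6 Related Work

Optimization-based poisoning attacks on classifiers go back to Biggio et al. (2012). Koh et al. (2018) broke several sanitization defenses, and Lu et al. (2023) studied when poisoning can make a chosen model stationary. Hoang (2024) showed that gradient clipping can fail at rates of order $1/\sqrt d$. Cheng and Ge (2018) showed that even correct extra observations can create bad local minima in matrix completion.

Existing certificates for non-convex training use ensembles (Levine and Feizi, 2021), differential privacy (Ma et al., 2019), propagation of bounds through training (Sosnin et al., 2024), or integer programming (Sosnin et al., 2026). Wang et al. (2021) analyzed poisoning of wide two-layer networks near initialization, and Bose et al. (2025) certified online learners against adaptive attackers. To our knowledge, none of these gives a dimension-independent poisoning rate for unmodified feature learning behind a fixed filter.

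Dimension-independent guarantees are known for defenders that examine the data jointly. Diakonikolas et al. (2019) and Prasad et al. (2020) estimate gradients robustly during training, and Li et al. (2023) extend this approach to second-order stationary points. Their methods need no oracle, which is an advantage over ours. They control the output of a particular algorithm, with error that scales with the covariance of the gradients. Theorem 2 controls all local minima in a ball and does not depend on $\Sigma$.

Jin et al. (2018) studied objectives perturbed by an arbitrary bounded function, and showed that the perturbation an efficient algorithm can tolerate shrinks with the dimension. Farhadkhani et al. (2022) proved an equivalence between data poisoning and adaptive gradient attacks in a class of personalized federated systems. Section 4 shows that the two differ by a factor of order $\sqrt d$ in our setting.

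Several of our tools are classical. Theorem 1 is a dissipativity argument in the style of Willems (1972), and its exponential factor is familiar from stability analysis (Hardt et al., 2016). The reduction of a Gaussian loss to a Gram matrix appears in Saad and Solla (1995). Testing the Hessian along the kernel of a factor is standard in low-rank optimization (Journée et al., 2010). Lemma 1 uses a case of the Powers–Størmer (1970) inequality.

## 7 Discussion

Fixed defenses can be certified without convexity, at a poisoning rate that does not shrink with the input dimension. The results also bear on design. A dataset frozen before training can be much safer than one the attacker can update, and normalizing the first layer removes a way of building traps.

Our answer has limits. The defenses are oracles. The factor $e^{8HT}$ will make Theorem 1 numerically loose for long runs, although some exponential dependence must be expected, since gradient descent amplifies perturbations near a saddle point. Theorem 2 avoids this factor but assumes Gaussian irrelevant features. The constant $K$ can grow with width and depth, and ReLU networks are not covered. Finally, we do not claim that the exponent $1/3$ is optimal. Unlike the convex certificate, ours do not come with a matching attack on each dataset.

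## References

B. Biggio, B. Nelson, and P. Laskov. Poisoning attacks against support vector machines. *ICML*, 2012.

A. Bose, L. Lessard, M. Fazel, and K. Dvijotham. Keeping up with dynamic attackers: Certifying robustness to adaptive online data poisoning. *AISTATS*, 2025.

Y. Cheng and R. Ge. Non-convex matrix completion against a semi-random adversary. *COLT*, 2018.

I. Diakonikolas, G. Kamath, D. Kane, J. Li, J. Steinhardt, and A. Stewart. Sever: A robust meta-algorithm for stochastic optimization. *ICML*, 2019.

S. Farhadkhani, R. Guerraoui, L.-N. Hoang, and O. Villemaud. An equivalence between data poisoning and Byzantine gradient attacks. *ICML*, 2022.

M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

L.-N. Hoang. The poison of dimensionality. arXiv:2409.17328, 2024.

C. Jin, L. T. Liu, R. Ge, and M. I. Jordan. On the local minima of the empirical risk. *NeurIPS*, 2018.

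M. Journée, F. Bach, P.-A. Absil, and R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM Journal on Optimization*, 20, 2010.

P. W. Koh, J. Steinhardt, and P. Liang. Stronger data poisoning attacks break data sanitization defenses. arXiv:1811.00741, 2018.

A. Levine and S. Feizi. Deep partition aggregation: Provable defenses against general poisoning attacks. *ICLR*, 2021.

S. Li, Y. Cheng, I. Diakonikolas, J. Diakonikolas, R. Ge, and S. Wright. Robust second-order nonconvex optimization and its application to low rank matrix sensing. *NeurIPS*, 2023.

Y. Lu, G. Kamath, and Y. Yu. Exploring the limits of model-targeted indiscriminate data poisoning attacks. *ICML*, 2023.

Y. Ma, X. Zhu, and J. Hsu. Data poisoning against differentially-private learners: Attacks and defenses. *IJCAI*, 2019.

R. T. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Communications in Mathematical Physics*, 16, 1970.

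A. Prasad, A. S. Suggala, S. Balakrishnan, and P. Ravikumar. Robust estimation via robust gradient estimation. *Journal of the Royal Statistical Society B*, 82, 2020.

D. Saad and S. A. Solla. On-line learning in soft committee machines. *Physical Review E*, 52, 1995.

P. Sosnin, M. N. Müller, M. Baader, C. Tsay, and M. Wicker. Certified robustness to data poisoning in gradient-based training. arXiv:2406.05670, 2024.

P. Sosnin, J. Knapp, F. Kennedy, J. Collyer, and C. Tsay. Exact certification of data-poisoning attacks using mixed-integer programming. arXiv:2602.16944, 2026.

J. Steinhardt, P. W. Koh, and P. Liang. Certified defenses for data poisoning attacks. *NIPS*, 2017.

Y. Wang, P. Mianjy, and R. Arora. Robust learning for data poisoning attacks. *ICML*, 2021.

J. C. Willems. Dissipative dynamical systems, part I: General theory. *Archive for Rational Mechanics and Analysis*, 45, 1972.

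B. Zhang and R. Sennrich. Root mean square layer normalization. *NeurIPS*, 2019.

## A Proof of Theorem 1

Let $\Delta_i=\hat\theta_i-\theta_i$, $u_i=(\Delta_{i+1}-\Delta_i)/\eta$, and $r_i=v_i+\nabla L(\theta_i)$. We track the energy

$$\Phi_i=\epsilon P(\hat\theta_i)+\frac H2\|\Delta_i\|^2.$$

The update rule gives

$$\epsilon\nabla P(\hat\theta_i)=-u_i-\big(\nabla L(\hat\theta_i)-\nabla L(\theta_i)\big)-r_i.\tag{6}$$

Split the step $\hat\theta_{i+1}=\hat\theta_i+\eta u_i+\eta v_i$ into two legs. On the first leg, smoothness and (6) give

$$\epsilon P(\hat\theta_i+\eta u_i)-\epsilon P(\hat\theta_i)\le-\eta\|u_i\|^2+\eta\big(H\|\Delta_i\|+\|r_i\|\big)\|u_i\|+\frac{\beta\eta^2}2\|u_i\|^2.$$

On the second leg, the mean value theorem shows that $\epsilon P$ increases by at most

$$c_i=\frac\eta n\sum_{(x,y)}\sup_\theta\langle\nabla\ell(\theta;x,y),v_i\rangle_+,$$

where the sum is over the surviving poisoned points. We also have

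$$\frac H2\big(\|\Delta_{i+1}\|^2-\|\Delta_i\|^2\big)\le\eta H\|\Delta_i\|\|u_i\|+\frac{H\eta^2}2\|u_i\|^2.$$

Adding these three bounds and using $\eta(H+\beta)\le1$,

$$\begin{aligned}\Phi_{i+1}-\Phi_i&\le c_i+\eta\Big[\big(2H\|\Delta_i\|+\|r_i\|\big)\|u_i\|-\tfrac12\|u_i\|^2\Big]\\&\le c_i+\tfrac\eta2\big(2H\|\Delta_i\|+\|r_i\|\big)^2\\&\le c_i+8\eta H\Phi_i+\eta\|r_i\|^2.\end{aligned}$$

The last line uses $P\ge0$. By the definition of work, $\Phi_0+\sum_{i<m}c_i\le\epsilon\sup_{\mathcal F}\omega$. Iterating the recursion gives $\Phi_i\le E$ for all $i\le m$, which proves the first claim.

Since $\eta\le1/(H+\beta)$, gradient descent never increases $L+\epsilon P$. Hence for $j\ge m$,

$$L(\hat\theta_j)\le L(\hat\theta_m)+\epsilon P(\hat\theta_m)\le L(\theta_m)+\|\nabla L(\theta_m)\|\|\Delta_m\|+\Phi_m.$$

This gives (4). ∎

## B Proof of Corollary 1

The filtered objective is $L_{\mathcal F}+\epsilon P$, where $L_{\mathcal F}=\mathbb E[\ell\,\mathbf 1_{\mathcal F}]$. We apply Theorem 1 with $L_{\mathcal F}$ in place of $L$, using the clean run as the reference path.

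**Smoothness.** Every unit direction $(W',\phi')$ satisfies

$$\mathbb E\big[\|W'x\|^2+\|\phi'\|^2\big]\le1.\tag{7}$$

So $L$ and $L_{\mathcal F}$ are $K$-Lipschitz with $K$-Lipschitz gradients, and we take $H=K$. Feasible points have $\|x\|^2\le d/\delta$, so we may take $\beta=\epsilon Kd/\delta\le Kd$. The step size condition holds.

**Removed points.** The descent lemma gives $\eta\sum_{i<m}\|v_i\|^2\le2L(\theta_0)\le2K$. Thus $\mathbb E[x^\top Ax]\le\operatorname{tr}A\le2K$. Also $\mathbb E\|x\|^2\le d$. By Markov's inequality, at most a $2\delta$ fraction of the clean data is removed.

**Defect.** By (7) and Cauchy–Schwarz, $\|\nabla L-\nabla L_{\mathcal F}\|\le K\sqrt{2\delta}$. Hence $R\le2K^2T\delta$.

**Work.** Write $v_i=(W_i',\phi_i')$. For a feasible point, Cauchy–Schwarz gives

$$\omega\le K+K\eta\sum_{i<m}\big(\|W_i'x\|^2+\|\phi_i'\|^2\big)^{1/2}\le K+K\sqrt{T(x^\top Ax+2K)}\le K+2K\sqrt{KT/\delta}.$$

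Since $\epsilon\le\delta$ and $\epsilon/\sqrt\delta=\delta$, we obtain

$$\epsilon\sup_{\mathcal F}\omega+R\le K\delta\big(1+2\sqrt{KT}+2KT\big)\le3K\delta e^{KT}.$$

Put $a=e^{5KT}\epsilon^{1/3}$. Then $E\le3Ka^2$, so $\|\hat\theta_i-\theta_i\|\le\sqrt6\,a\le3a$. Since $L_{\mathcal F}\le L\le L_{\mathcal F}+2K\delta$, the bound (4) gives

$$L(\hat\theta_j)\le L(\theta_m)+3Ka+3Ka^2+2Ka^2.$$

This proves the loss bound when $a\le1$. When $a>1$, it follows from $L\le K$. ∎

## C Proofs for Section 5

### C.1 Approximating a Direction by a Relative One

Normalization protects changes of the form $V'=AV$ with $\|A\|$ moderate. Since $V$ may be badly conditioned, not every relevant direction has this form. The next lemma supplies a substitute.

**Lemma 1.** *Let $V$ and $V'$ be matrices of the same shape, and let $t>0$. There is a matrix $A$ with $\|A\|\le1/t$ such that $V''=AV$ satisfies*

$$V''V''^\top\preceq V'V'^\top,\qquad\|(V'-V'')V^\top\|_*\le2t\|V'\|_F^2.$$

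*Proof.* Let $X=V'^\top V'$, $Y=V^\top V$, and $Z=Y+t^2X$. After restricting to the sum of the two row spaces, we may assume $Z\succ0$. Take the polar decomposition $V=OY^{1/2}$, so that $\|O\|\le1$ and $O^\top V=Y^{1/2}$. Define

$$A=V'Z^{-1/2}O^\top,\qquad\text{so that}\qquad V''=V'Z^{-1/2}Y^{1/2}.$$

Since $t^2X\preceq Z$, we have $\|A\|\le\|V'Z^{-1/2}\|\le1/t$. Since $Z^{-1/2}YZ^{-1/2}\preceq I$, we have $V''V''^\top\preceq V'V'^\top$.

Let $N=Z^{1/2}-Y^{1/2}$. It is positive semidefinite because the square root is operator monotone. Expanding shows that $Z^{1/2}N+NY^{1/2}=t^2X$. Therefore

$$\|N\|_F^2\le\operatorname{tr}\big(N(Z^{1/2}+Y^{1/2})\big)=t^2\|V'\|_F^2$$

and

$$(V'-V'')V^\top=V'Z^{-1/2}NY^{1/2}O^\top=\big(t^2V'Z^{-1/2}X-V'N\big)O^\top.$$

The first term has nuclear norm at most $t\operatorname{tr}X$. The second has nuclear norm at most $\|V'\|_F\|N\|_F$. Each is at most $t\|V'\|_F^2$. ∎

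### C.2 Proof of Theorem 2

Write $\hat\theta=(M,V,\phi)$, $\zeta=\Sigma^{-1/2}\xi$, and $z=Ms+V\zeta$. All derivatives are evaluated at $\hat\theta$.

**Step 1: derivatives of the clean loss.** For a direction $D=(M',V',\phi')$, put

$$a=(M's,\phi'),\qquad S=V'V^\top,\qquad\Gamma=V'V'^\top,\qquad G=\mathbb E\,\nabla_z^2g.$$

On clean data, $\zeta$ is a standard Gaussian independent of $(s,y)$. Gaussian integration by parts gives

$$\begin{aligned}\nabla L[D]&=\mathbb E\,\nabla g[a]+\langle G,S\rangle,\\ \nabla^2L[D,D]&=\mathbb E\,\nabla^2g[a,a]+2\,\mathbb E\,\nabla^3g[a,S]+\mathbb E\,\nabla^4g[S,S]+\langle G,\Gamma\rangle.\end{aligned}\tag{8}$$

Here a matrix argument fills two $z$-slots; for example, $\nabla^3g[a,S]=\sum_{i,j}S_{ij}\nabla^3g[a,e_i,e_j]$. Singular value decompositions give

$$|\langle G,S\rangle|\le K\|S\|_*,\qquad|\nabla^3g[a,S]|\le K\|a\|\|S\|_*,\qquad|\nabla^4g[S_1,S_2]|\le K\|S_1\|_*\|S_2\|_*.$$

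If $\|D\|\le1$, then $\mathbb E\|a\|\le B$, $\|S\|_*\le\rho$, and $\operatorname{tr}\Gamma\le1$.

**Step 2: the sphere bounds $G$ from below.** Let $b\in\mathbb R^k$ be a unit vector, let $Vv=0$, and take $D=(0,bv^\top,0)$. Then $a=0$ and $S=0$, so $\nabla^2L[D,D]=\|v\|^2\,b^\top Gb$. The second derivative of any single point's loss along $D$ is at most $K\langle v,\zeta\rangle^2$. Stationarity therefore gives

$$\|v\|^2(b^\top Gb+\tau)\ge-\frac Kn\sum\langle v,\zeta\rangle^2,\tag{9}$$

where the sum is over the surviving poisoned points.

Let $\Pi$ be the orthogonal projection onto the kernel of $V\Sigma^{1/2}$, which has codimension at most $k$. Choose $v=\Sigma^{1/2}\Pi\gamma$ with $\gamma$ a standard Gaussian vector. Then $Vv=0$ and

$$\mathbb E_\gamma\|v\|^2\ge\operatorname{tr}\Sigma-k\|\Sigma\|\ge\tfrac12\operatorname{tr}\Sigma.$$

For each feasible point, $\mathbb E_\gamma\langle v,\zeta\rangle^2=\|\Pi\xi\|^2\le B^2\operatorname{tr}\Sigma$. Averaging (9) over $\gamma$ yields

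$$G\succeq-(\tau+2\epsilon KB^2)I.\tag{10}$$

**Step 3: the slab and normalization protect relative directions.** Fix a unit direction $D=(M',V',\phi')$ and let $t=\epsilon^{1/3}\le1$. Take $V''=AV$ from Lemma 1 and put $D''=(M',V'',\phi')$. Then $\|D''\|\le1$.

Along $D''$, the activations of a feasible point move with velocity $z'=M's+A(z-Ms)$. Since $\|s\|\le B$ and $B\rho\ge1$,

$$\frac{\|z'\|}{1+\|z\|}+\|\phi'\|\le B+\frac1t\cdot\frac{\|z\|+B\rho}{1+\|z\|}+1\le\frac{3B\rho}t.$$

By (3) and stationarity,

$$|\nabla L[D'']|\le\tau+\frac{3\epsilon KB\rho}t,\qquad\nabla^2L[D'',D'']\ge-\tau-\frac{9\epsilon KB^2\rho^2}{t^2}.\tag{11}$$

**Step 4: passing from $D''$ to $D$.** Let $S''$ and $\Gamma''$ be the matrices of Step 1 for $D''$. Both directions have the same $a$. By Lemma 1, $\|S-S''\|_*\le2t$, and $\Gamma-\Gamma''$ is positive semidefinite with trace at most $1$.

For the gradient, (8) and (11) give

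$$|\nabla L[D]|\le\tau+3\epsilon KB\rho/t+2Kt\le\tau+5KB\rho\,\epsilon^{1/3}.$$

For the Hessian, (8) and (10) give

$$\begin{aligned}\nabla^2L[D,D]-\nabla^2L[D'',D'']&=2\,\mathbb E\,\nabla^3g[a,S-S'']+\mathbb E\,\nabla^4g[S-S'',S+S'']+\langle G,\Gamma-\Gamma''\rangle\\&\ge-4KBt-4K\rho t-\tau-2\epsilon KB^2.\end{aligned}$$

Adding (11), we get $\nabla^2L[D,D]\ge-2\tau-19KB^2\rho^2\epsilon^{1/3}$. Since $D$ was an arbitrary unit direction, the theorem follows. ∎

### C.3 Proof of Corollary 2, and Weight Decay

In the coordinates $(M,V,\phi)$, the loss $L$ does not depend on $\Sigma$. It is also unchanged when $V$ is multiplied on the right by an orthogonal matrix. The assumption on $\Sigma$ forces $V$ to have at least $2k$ columns. Let $L_0$ be the loss when it has exactly $2k$.

By (8), the derivatives of $L$ depend on $V$ and $V'$ only through the Gram matrix of their $2k$ rows. With at least $2k$ columns, every positive semidefinite $2k\times2k$ matrix extending $VV^\top$ arises in this way. So whether a point is $\tau$-stationary depends only on $(M,VV^\top,\phi)$, and the answer is the same for $L$ as for $L_0$.

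The function $L_0$ is $C^2$ on a space whose dimension does not depend on $d$. By compactness, there is a $\tau_0>0$ such that each $\tau_0$-stationary point of $L_0$ in the ball is within $\alpha$ of a $0$-stationary point in the ball. Choose $\epsilon_0$ with $20KB^2\rho^2\epsilon_0^{1/3}\le\tau_0$.

A poisoned local minimum in the ball is $\tau_0$-stationary for $L$ by Theorem 2. Rotate its $V$ into the first $2k$ columns, take the nearby $0$-stationary point of $L_0$, and rotate back. ∎

**Weight decay.** Suppose $\frac\lambda2\|\theta\|^2$ is added to $L$, which is ordinary weight decay when $\Sigma=I$. In (8), this replaces $G$ by $G+\lambda I$ and adds terms that depend only on $M'$ and $\phi'$. Theorem 2 therefore holds for the regularized loss, with $K+\lambda$ in place of $K$. At an exact stationary point, (3) in the direction $\hat\theta$ gives $\lambda\|\hat\theta\|^2\le2K(1+\|\hat\theta\|)$. Hence $\|\hat\theta\|\le\max(1,4K/\lambda)$.

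### C.4 The Example

Let $\psi=\nu^2$. At the origin, $\partial_M^2L=-2\,\mathbb E[ys^2]<0$. Elsewhere, put $a=\|\theta\|$ and $r=M/a$. Then $L=1-f(r)$, where

$$f(r)=\mathbb E\Big[y\,\psi\big(a(rs+\sqrt{1-r^2}\,\gamma)\big)\Big]$$

and $\gamma$ is an independent standard Gaussian. Let $p$ be the standard Gaussian density. For $|r|<1$, integration by parts gives

$$f'(r)=4a\,p(c)\,\mathbb E\,\psi'\big(a(rc+\sqrt{1-r^2}\,\gamma)\big).$$

The function $\psi'$ is odd and positive on $(0,\infty)$, so $f'(r)$ has the sign of $r$. Also $f''(0)=4ac\,p(c)\,\mathbb E[\gamma\psi'(a\gamma)]>0$. Thus points with $0<|r|<1$ have nonzero gradient, and critical points with $r=0$ have a direction of negative curvature. Every $0$-stationary point therefore has $|r|=1$. ∎

## D Proof of Proposition 1

Let $q=\sqrt d$ and $C=64\pi$, so that $\epsilon q=C$. All poisoned points have label $+1$. Note that $|\partial_1L|\le1$ and $|\partial_2L|\le1$.

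**(a)** Use $x=qe_1$. The iterates stay on the first axis and follow the map

$$u\mapsto u+\eta(\cos u+C\cos qu).$$

This map is nondecreasing because $\eta(1+\epsilon d)\le1$. It moves $0$ to the right and $\pi/q$ to the left, so it preserves $[0,\pi/q]$. On this interval, $L\ge1-\pi/q$.

**(b)** Use $x=e_1+\lambda e_2$, with $\lambda\in[0,q]$ chosen at each step. The coordinate $w_1$ changes by at most $2\eta$ per step. The coordinate $w_2$ increases by at least

$$\eta\big(\epsilon\lambda\cos(w_1+\lambda w_2)-1\big).$$

While $0\le w_2\le4\pi/q$, choose $\lambda=q/(16\pi)$. As long as $i\eta\le1/4$, the phase is at most $3/4$ in absolute value, so $w_2$ increases by at least $\eta$ per step. For large $d$, it passes $4\pi/q$ before $i\eta$ reaches $1/4$.

From then on, some $\lambda\in[q/2,q]$ makes the cosine equal to $1$, and the increase is again at least $\eta$. Hence $w_2\ge i\eta$ at every step, and $L\ge1-e^{-w_2^2/2}$ gives the claim.

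**(c)** Use $x=e_1+qe_2$. Take the affine coordinates $u=(w_1-\pi/2,w_3,\dots,w_d)$ and $p=w_1+qw_2$, so that $P=1-\sin p$. Choose $p_0\in[3q,3q+2\pi]$ with $\sin p_0=1$, and let

$$\mathcal K=\{\|u\|\le\tfrac12,\ |p-p_0|\le\tfrac\pi2\}.$$

On $\mathcal K$ we have $|w_2-3|\le10/q$. Put $b=e^{-9/2}$. Since $\cos t\le e^{-t^2/2}$ for $|t|\le1/2$,

$$L\ge1-be^{-\|u\|^2/2}-10/q\quad\text{on }\mathcal K.$$

At the center of $\mathcal K$, we have $L+\epsilon P\le1-b+10/q$. On its boundary,

$$L+\epsilon P\ge1-b-10/q+\min\{\epsilon,\ b(1-e^{-1/8})\}.$$

For large $d$, the second value exceeds the first, because $\epsilon=C/q$ and $C>20$. So the minimum over $\mathcal K$ is attained in the interior and is a local minimum. It satisfies $\|w\|\le4$ and $L\ge1-b-10/q\ge0.98$. ∎
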